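\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ER}{Erd\H{o}s--R\'enyi }
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
{\LARGE\bf No mobility edge for random walks on\\[2mm]
sparse random graphs with few dead ends}\\[9mm]
{\bf ABSTRACT}
\end{center}

On a large sparse random graph, the first return probabilities of a random walk are the moments of a spectral measure attached to the limiting Galton--Watson tree. We locate the absolutely continuous part of this measure, for almost every individual infinite tree, in two settings. The first is an arbitrary offspring law of finite mean $c>1$ that produces no leaves. It includes the 2-core of every supercritical \ER graph. The second allows leaves, provided that single children occur and that the probability of having at most one child is below a fixed negative power of twice the second moment of the offspring number. It includes \ER graphs of all sufficiently large mean degrees. In both settings the absolutely continuous density is positive almost everywhere on the whole essential spectrum, so that there is no mobility edge. As a consequence, the continued fraction coefficients of the first return generating function converge to an explicit limit. We do not exclude singular spectrum coexisting with the absolutely continuous one.

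\section{Introduction}

The first return time of a random walk on a large random regular graph follows a Catalan law \cite{TBK}. On \ER graphs the degrees fluctuate, and no such closed form is available \cite{MK,MS}. Evnin and Horinouchi \cite{EH} reduced the problem to a saddle point equation, which also governs the spectrum of the normalized Laplacian \cite{AE}. Expanding at large mean degree $c$, they found at first order the averaged generating function
\begin{equation}\label{EH}
\langle F(z)\rangle\approx\frac{c+1}{2c}\left(1-\sqrt{1-\frac{4z^2}{c+1}}\right).
\end{equation}
In the variable $w=1/z$, this has a cut along the narrow band $|w|\le 2/\sqrt{c+1}$. The true spectrum fills $[-1,1]$, with thin tails produced by rare regions; see \cite{HMT} for the Lifshitz tail.

How far does the cut extend for an individual graph? A cut means absolutely continuous spectrum, that is, extended relaxation modes of the walk. An endpoint of the cut inside the spectrum is a mobility edge. One might expect such an edge to separate the band from the tails, and to move inward as the degrees become more heterogeneous. We shall show that this does not happen when dead ends are absent or rare.

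Let $\xi$ be an offspring variable with law $(p_m)$ and finite mean $c>1$. Write $\langle\cdot\rangle$ for averages. Let $\mathcal T$ be a tree whose root $o$ has an arbitrary finite random number of children, each carrying an independent Galton--Watson tree with this law. Let $H=D^{-1/2}AD^{-1/2}$ be the symmetrized transition operator, where $A$ is the adjacency operator and $D$ holds the degrees. The probability of a first return to $o$ after $n\ge2$ steps has the form
\begin{equation}\label{moments}
F(n)=\int x^{n-2}\,d\sigma(x)
\end{equation}
for a positive measure $\sigma$ depending on $\mathcal T$, as recalled in section~\ref{sgen}. Put
\[
m_0=\min\{m\ge1:p_m>0\},\qquad \varrho=\frac{2\sqrt{m_0}}{m_0+1}.
\]

\begin{theorem}\label{main}
There is an absolute constant $b$ with the following property. Assume either
\begin{itemize}
\item[(a)] $p_0=0$, or
\item[(b)] $p_1>0$ and $p_0+p_1\le(2\langle\xi^2\rangle)^{-b}$, with $\langle\xi^2\rangle<\infty$.
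\end{itemize}
Then, almost surely on the event that $\mathcal T$ is infinite, the essential spectrum of $H$ is $[-\varrho,\varrho]$. Both $\sigma$ and the spectral measure of $H$ at $o$ have absolutely continuous parts whose densities are positive almost everywhere on $[-\varrho,\varrho]$.
\end{theorem}

Case (a) involves no smallness assumption on the disorder. It covers the local limits of configuration models with minimum degree at least two and finite degree variance (other than the 2-regular one), and of the 2-core of $G(N,c/N)$ for every $c>1$. In case (b) we have $\varrho=1$. For the Poisson law the condition reads $(1+c)e^{-c}\le(2c^2+2c)^{-b}$, so it covers $G(N,c/N)$ for all $c$ above an absolute constant. It also covers weak bond dilution of any regular tree of degree at least three. Section~\ref{scons} draws consequences for the return probabilities and for eigenvectors of finite graphs.

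Earlier proofs of absolutely continuous spectrum on Galton--Watson trees concern the adjacency operator, and perturb around a regular tree or around the large degree limit \cite{Keller,Bor,AB}. They stay within the unperturbed band. For metric trees, weak disorder was treated in \cite{ASW}. Aizenman and Warzel \cite{AW1,AW2} discovered that resonances create extended states outside the band, and can remove the mobility edge of the Anderson model on a regular tree at weak disorder. Their proof needs a random potential with a density, whereas our randomness is discrete. Bordiga, Cipolloni and Salvi \cite{BCS} recently proved that the \emph{averaged} adjacency spectral measure has a positive density for every $c>1$. Such a statement does not transfer to individual trees, which can have no absolutely continuous spectrum at all near criticality \cite{BO}.

The proof is by contradiction. Section~\ref{sgen} reduces the theorem to excluding energies at which the generating functions have real boundary values. At such an energy their law has a density, as we show in section~\ref{sreg} with the method of \cite{BCS}. In section~\ref{sres} we deduce that the Green function cannot grow exponentially in an $\ell^1$ sense. This is the resonance mechanism of \cite{AW1}, going back to \cite{AAT}, for which we give a short quantile argument. The main point is that the Green function of the random walk \emph{does} grow exponentially in this sense, throughout the spectrum. We prove this for case (a) in section~\ref{sleafless} and for case (b) in section~\ref{sleaves}.

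\section{The generating function on the cut}\label{sgen}

Let $T$ be a Galton--Watson tree with top vertex $r$, to which we add a parent $\bar r$. Its extinction probability is $q$. A vertex $v\in T$ has depth $|v|$, parent $\bar v$, $m_v$ children, degree $d_v=m_v+1$ and tree of descendants $T_v$. We call $v$ \emph{infinite} if $T_v$ is infinite. Let $H_v$ be the restriction of $H$ to $\ell^2(T_v)$, and put
\[
f_v(w)=\frac1{d_v}\big[(w-H_v)^{-1}\big]_{vv}.
\]
For $|w|>1$ this is the generating function, in $z=1/w$, of the time needed to go from $v$ to $\bar v$. Conditioning on the first step and continuing analytically gives
\begin{equation}\label{rec}
f_v\Big(wd_v-\sum_{\bar u=v}f_u\Big)=1 .
\end{equation}
On $\mathcal T$, the first return generating function and the resolvent are
\begin{equation}\label{Fres}
F(z)=\frac z{d_o}\sum_{\bar u=o}f_u(1/z),\qquad \big[(w-H)^{-1}\big]_{oo}=\frac{z}{1-F(z)} .
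\end{equation}
Hence (\ref{moments}) holds, where $\sigma$ is the mean, over the children $u$ of $o$, of $d_u^{-1}$ times the spectral measure of $H_u$ at $u$.

We have $\|H_v\|\le\varrho$. This is trivial in case (b). In case (a) it follows from the Schur test with the function $m_0^{-|u|/2}$, which one step of the walk multiplies by at most $(m_0+m_u)/(\sqrt{m_0}(m_u+1))\le\varrho$. Removing $o$ is a finite rank perturbation. So both the essential spectrum of $H$ and the support of $\sigma$ lie in $[-\varrho,\varrho]$.

Call $E\in(-\varrho,\varrho)$ \emph{admissible} if it is transcendental, the boundary value $f_r(E+i0)$ exists and is finite almost surely, and $\langle|f_r(E+i0)|^{1/2}\rangle<\infty$. Almost every $E$ is admissible. This follows from Fubini's theorem, the almost everywhere existence of boundary values, and Kolmogorov's weak $L^1$ bound for Stieltjes transforms. From now on $f_v$ without an argument means $f_v(E+i0)$.

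By (\ref{rec}), $f_v\ne0$, and $f_v$ is real exactly when $f_u$ is real for all children $u$. So $\PP(f_r\in\RR)$ is a fixed point of the offspring generating function, and it equals $q$ or $1$. Finite trees have algebraic eigenvalues and give real values. In the first case, therefore, $f_r$ is non-real almost surely when $T$ is infinite. In the second case we call $E$ a \emph{closed} energy.

The absolutely continuous density of a measure is almost everywhere $1/\pi$ times the modulus of the imaginary part of its Stieltjes transform. By (\ref{Fres}) and Fubini's theorem, Theorem~\ref{main} follows once we show that \emph{no admissible energy is closed}. In sections \ref{sreg}--\ref{sleaves} we suppose that $E$ is admissible and closed, and derive a contradiction.

\section{Regularity of real boundary values}\label{sreg}

Let $\nu$ be the law of $f_r$ given that $T$ is infinite. We regard it as a measure on the projective line $\RR\cup\{\infty\}$, whose uniform measure is $\ell(dy)=dy/(\pi(1+y^2))$. The matrix
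\[
g(a)=\begin{pmatrix}0&1\\-1&a\end{pmatrix}
\]
acts on this line by $y\mapsto1/(a-y)$.

We use the following theorem of Li \cite[Theorem 1.5]{Li}, in the form of \cite[Lemma 4.1]{BCS}. Consider a probability measure on $SL_2(\RR)$ for which some positive power of the norm is integrable and whose support generates a Zariski dense subgroup. If $\nu$ is stationary for it and $\chi:\RR\to[0,1]$ is smooth with compact support, then $\widehat{\chi\nu}(t)=O(|t|^{-\beta})$ for some $\beta>0$.

\begin{lemma}\label{reg}
The measure $\nu$ is absolutely continuous, and it dominates a positive multiple of $\ell$.
\end{lemma}

\begin{proof}
The first three paragraphs follow \cite[section 4]{BCS}. Suppose $m\ge1$ and $p_m>0$. Considering the event that $r$ has $m$ children, all infinite, we get
\begin{equation}\label{dom}
\nu\ge\text{const}\cdot g\big((m+1)E\big)_*\,\nu^{*m}.
\end{equation}
So the support of $\nu$ is invariant under $\phi(y)=1/((m_0+1)E-m_0y)$. This M\"obius map has normalized trace $2E/\varrho$. As $E$ is transcendental, it is conjugate to an irrational rotation. Thus $\nu$ has full support.

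Singling out the first infinite child in (\ref{rec}) shows that $\nu$ is stationary for $g(a)$, where $a$ is $Ed_r$ minus the sum of $f$ over the other children. Here $\langle|a|^{1/2}\rangle<\infty$. There is an $m_1\ge2$ with $p_{m_1}>0$, so $a$ has full support, and the matrices $g(a)$ generate $SL_2(\RR)$. Li's theorem therefore applies. Fix $\chi$ with $\chi\nu\ne0$.

Let $\nu'\le\nu$ be a nonzero compactly supported measure in the Sobolev space $H^t$. Then $\nu'*(\chi\nu)^{*(m_1-1)}$ lies in $H^{t+\beta}$. It has no mass at $(m_1+1)E$, because $f_r$ is finite. Cut it off smoothly near that point and apply (\ref{dom}). This produces a nonzero compactly supported measure below $\nu$ that lies in $H^{t+\beta}$. Starting from $t=-1$, we reach $H^1$ in finitely many steps. So $\nu$ dominates a nonzero continuous density.

Let $U$ be the open set of points near which $\nu$ dominates a positive multiple of $\ell$. We have shown that $U\ne\emptyset$. If $y\in U$, then $\nu^{*m_0}$ has the same property near $m_0y$. (For $y=\infty$, keep all summands but one bounded.) Hence $\phi(U)\subset U$ by (\ref{dom}), and $U$ is the whole projective line. Compactness gives the lower bound.

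Finally, let $s<1$ be the mass of the singular part of the unconditioned law of $f_r$. A convolution with one absolutely continuous factor is absolutely continuous, so $s\le\sum p_ms^m$. Thus $s\le q$. Finite trees already contribute atoms of total mass $q$, and so $\nu$ has no singular part.
\end{proof}

\section{The resonance bound}\label{sres}

Define $\psi_{\bar r}=1$, $\psi_v=f_v\psi_{\bar v}$ and $\Psi_v=(\psi_v,\psi_{\bar v})^T$. Up to normalization, $\psi$ is the Green function. It is real and nowhere zero, and it satisfies
\begin{equation}\label{eig}
\psi_{\bar v}+\sum_{\bar u=v}\psi_u=Ed_v\psi_v .
\end{equation}
Given $L$, call $u$ \emph{tame} if it is infinite and $(d\nu/d\ell)(f_u)\le L$. By Lemma~\ref{reg}, the probability of being infinite but not tame tends to zero as $L\to\infty$.

\begin{proposition}\label{bound}
For every $L$ there is a $C$ such that, for all $n$,
\[
\bigg\langle\sum_{|u|=n,\ u\ {\rm tame}}\frac{|\Psi_u|}{|\Psi_r|}\bigg\rangle\le C(n+1).
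\]
\end{proposition}

\begin{proof}
Consider the path $r=v_0,\dots,v_n=u$. The children of $v_i$ other than $v_{i+1}$ are its \emph{side children}. Let $a_i$ be $Ed_{v_i}$ minus the sum of $f$ over them. Then
\[
\Psi_r=G_n\Psi_u,\qquad G_n=g(a_0)\cdots g(a_{n-1}).
\]
We use the standard many-to-one formula \cite{LP}. The average of a sum over $|u|=n$ equals $c^n$ times an expectation $\hat{\mathbb E}$. Under it, the $v_i$ with $i<n$ have independent size-biased numbers of children, while $u$ and all side children carry independent copies of $T$. In particular, the $a_i$ are independent, identically distributed and independent of $T_u$. By Lemma~\ref{reg}, their law dominates a positive multiple of Lebesgue measure on each bounded interval.

\emph{Step 1.} We show that
\begin{equation}\label{Q}
Q_n:=c^n\inf_{|y|=1}\hat\PP\big(|G_ny|\le\tfrac12\big)\le1,
\end{equation}
where $y$ ranges over unit vectors in $\RR^2$.

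Let $w=E+i\eta$ with $\eta>0$, define $\Psi_v(w)$ from $f_v(w)$ as above, and put
\[
Y_v=\frac{|\im f_v(w)|}{1+|f_v(w)|^2}>0 .
\]
By (\ref{rec}), $|\im f_{\bar u}(w)|\ge|f_{\bar u}(w)|^2\,|\im f_u(w)|$. Multiplying along the path gives
\begin{equation}\label{Y}
Y_r\,|\Psi_r(w)|^2\ge Y_u\,|\Psi_u(w)|^2 .
\end{equation}
Fix $\delta\in(0,1)$ and choose $t$ with $\PP(Y_r>t)\le\delta\le\PP(Y_r\ge t)$. Select a vertex $u$ of depth $n$ if $Y_u>t$. If $Y_u=t$, use an independent coin, so that the probability of selection is exactly $\delta$.

Let $\mathcal E$ be the event that exactly one $u$ is selected and that it satisfies $|\Psi_u|\ge2|\Psi_r|$ at the real energy $E$. Let $Z$ be the number of other vertices of depth $n$. Conditioning on $T_u$ and its coin gives
\[
\PP(\mathcal E)\ge\delta\big(Q_n-c^n\,\hat{\mathbb E}\min(1,\delta Z)\big).
\]
As $\eta\to0$, the finitely many vectors $\Psi_v(w)$ with $|v|\le n$ converge almost surely to $\Psi_v$. So, outside an event of probability $o(1)$, the event $\mathcal E$ and (\ref{Y}) imply $Y_r>Y_u\ge t$. Hence $\PP(\mathcal E)\le\delta+o(1)$. Letting $\eta\to0$ and then $\delta\to0$ proves (\ref{Q}).

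\emph{Step 2.} We show that, uniformly in the unit vector $y=(y_0,y_1)$, the law of $G_4y$ dominates a positive multiple of area on the annulus $\frac14\le|\cdot|\le\frac12$.

Successive factors produce $y_{j+1}=ay_j-y_{j-1}$, with a fresh $a$ each time. For $a$ in one of the intervals $\pm[1,2]$ we get $1\le|y_2|\le3$. The next two factors then give $(y_3,y_4)$ a density bounded below on
\[
\{\tfrac14\le|y_3|\le2,\ |y_4|\le1\}.
\]
The last factor preserves area. If $(y_4,y_5)$ is in the annulus, its preimage $(ay_4-y_5,y_4)$ lies in the displayed set for all $a$ in one of $\pm[1,2]$. This proves the claim.

\emph{Step 3.} If $G\in SL_2(\RR)$ has norm $s$, then $|Gy|^2=s^2\sin^2\vartheta+s^{-2}\cos^2\vartheta$, where $\vartheta$ is the angle between the unit vector $y$ and a suitable axis. The directions with $|Gy|\le1$ thus fill an angle of at least $1/s$. Apply Step 2 to the four rightmost factors of $G_{n+4}$. Then $Q_{n+4}\le1$ yields
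\[
c^n\,\hat{\mathbb E}\|G_n\|^{-1}\le C .
\]
The same formula gives $\int|Gy|^{-1}d\vartheta\le C\log(es)/s$. On the event that $u$ is tame, the direction of $\Psi_u$ has a bounded density. The average in the proposition is therefore at most a constant times
\[
c^n\,\hat{\mathbb E}\,\frac{\log(e\|G_n\|)}{\|G_n\|}\le(1+n\log c)\big(c^n\,\hat{\mathbb E}\|G_n\|^{-1}+1\big),
\]
where we split according to whether $\|G_n\|\le c^n$.
\end{proof}

\section{Trees without leaves}\label{sleafless}

Write $E=\cos k$ with $0<k<\pi$. By transcendence, $\sin jk\ne0$ for all $j\ge1$. The familiar correspondence between the walk and waves on a metric graph \cite{Cat} suggests the variables
\[
X_v=\begin{pmatrix}\psi_{\bar v}\sin k\\ E\psi_{\bar v}-\psi_v\end{pmatrix},\qquad
R=\begin{pmatrix}\cos k&\sin k\\-\sin k&\cos k\end{pmatrix},\qquad
\Delta_m=\begin{pmatrix}1/m&0\\0&1\end{pmatrix}.
\]
We have $(1-|E|)|\Psi_v|^2\le|X_v|^2\le2|\Psi_v|^2$ and $R^{-1}X_v=(\psi_v\sin k,\ \psi_{\bar v}-E\psi_v)^T$. If $m_v\ge1$, equation (\ref{eig}) therefore becomes
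\begin{equation}\label{X}
X_v=R\,\Delta_{m_v}\sum_{\bar u=v}X_u .
\end{equation}
Each factor $R\Delta_m$ has norm one, so $\sum_{|u|=n}|X_u|$ never decreases in the absence of leaves. Two consecutive branch points at distance $j$ give a strict gain:
\begin{equation}\label{gain}
\|\Delta_mR^j\Delta_{m'}\|\le\gamma_j:=\|\Delta_2R^j\Delta_2\|<1\qquad(m,m'\ge2).
\end{equation}
Indeed, only vectors on the second axis keep their length under $\Delta_2$, and $R^j$ moves that axis.

Assume now that $p_0=0$. We must show that the gains accumulate on every path, and that they are visible on tame vertices. Given $M$, attach a letter to each step $v_i\to v_{i+1}$ of a path:
\begin{itemize}
\item $\mathsf O$ if $v_i$ has one child;
\item $\mathsf S$ if $v_i$ has at most $M$ children and some side child is tame;
\item $\mathsf W$ otherwise.
\end{itemize}
By the many-to-one formula, the expected number of paths from $r$ spelling a given word is a product of letter weights. These satisfy
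\[
\omega_{\mathsf O}=p_1<1,\qquad\omega_{\mathsf S}\le c,\qquad
\omega_{\mathsf W}\le\sum_{m>M}mp_m+c\,\PP(r\text{ is not tame}).
\]
Choose $t>1$ with $p_1+(c+1)/t<1$. Next choose $M$ and $L$ so that $\omega_{\mathsf W}\le t^{-2}$. Finally choose $K$ so that $t^{2/K}(p_1+(c+1)/t)<1$.

A \emph{pair} is a subword $\mathsf S\mathsf O^{j-1}\mathsf S$ with $1\le j\le K$. If a letter $\mathsf S$ does not begin a pair, then it is followed by $K$ letters $\mathsf O$, or the next letter other than $\mathsf O$ is $\mathsf W$, or there is no such letter. So in a word of length $n$ with at most $n/K$ pairs, the letter counts obey $n_{\mathsf S}\le n_{\mathsf W}+2n/K+1$. The expected number of paths spelling such a word is at most
\[
t^{2n/K+1}\big(\omega_{\mathsf O}+t\,\omega_{\mathsf W}+\omega_{\mathsf S}/t\big)^n\longrightarrow0 .
\]

Call $v$ \emph{marked} if the following hold. It is a branch point with a tame child. The nearest branch point $v'$ above it is within distance $K$, has at most $M$ children, and has a tame child. Each pair produces a marked vertex. So, with probability tending to one, every path of length $n$ from $r$ passes at least $h=\lfloor n/K\rfloor$ marked vertices before its endpoint.

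On this event, let $\Pi$ consist of the $h$-th marked vertex of every ray. Iterate (\ref{X}) down to $\Pi$. Every second marked ancestor contributes a separate factor (\ref{gain}). With $\gamma=\max_{j\le K}\gamma_j<1$, we obtain
\[
|X_r|\le\gamma^{h/2-1}\sum_{v\in\Pi}|X_v| .
\]
On the unbranched segment from $v'$ to $v$, of length $j$, equation (\ref{eig}) reads $\psi_{i-1}+\psi_{i+1}=2\psi_i\cos k$. Since $\sin jk\ne0$, the two end values determine the solution. Therefore
\[
|X_v|\le C\big(|\psi_v|+|\psi_{v'}|\big)\le C\big(|\Psi_u|+|\Psi_{u'}|\big),
\]
where $u$ and $u'$ are tame children of $v$ and $v'$. Each tame vertex is used at most $M+1$ times. Hence, with probability tending to one,
\[
\sum_{|u|\le n,\ u\ {\rm tame}}\frac{|\Psi_u|}{|\Psi_r|}\ge C^{-1}\gamma^{-n/(2K)}.
\]
By Proposition~\ref{bound}, the left-hand side has average $O(n^2)$. This contradiction proves Theorem~\ref{main} in case (a).

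\section{Trees with rare dead ends}\label{sleaves}

Two new difficulties arise in case (b). A finite branch can absorb the quantity $|X_v|$ altogether, and the gain in (\ref{gain}) vanishes as $E\to\pm1$. We shall change the norm near the edge, and show that an isolated absorbing branch can be bypassed.

Since $f_v(-\bar w)=-\overline{f_v(w)}$, we may assume $E>0$. Set
\[
\lambda=1-E,\qquad s=\lambda^{-1/5},\qquad\eps=p_0+p_1,\qquad\Lambda=2\langle\xi^2\rangle,\qquad\omega=8c\eps .
\]
Then $\Lambda\ge2c^2$ and $\omega\le\Lambda^{4-b}$. We take $b$ large. Constants called absolute depend neither on $E$, nor on $b$, nor on the offspring law.

\subsection{Escape probabilities}

Let $x_v$ be the probability that the walk from $v$ never reaches $\bar v$. Then
\begin{equation}\label{x}
x_v=\frac{S_v}{1+S_v},\qquad S_v=\sum_{\bar u=v}x_u .
\end{equation}
It is the decreasing limit of the solutions started from $x=1$ at a large depth.

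If some child of $r$ has two children with $x\ge\frac14$, then $x_r\ge\frac14$. Two iterations of (\ref{x}) thus replace a bound $t$ on $\PP(x<\frac14)$ by $\eps+(\eps+2t)^2$. Starting from $t=0$, and with $\eps\le1/25$, we get
\begin{equation}\label{quarter}
\PP(x_r<\tfrac14)\le2\eps .
\end{equation}
Also, $\PP(x_r=0)$ is a fixed point of the offspring generating function. So it equals $q\le2\eps$, and almost surely $x_v>0$ exactly when $v$ is infinite.

Call a step of a path \emph{strong} if some side child has $x\ge\frac14$, and \emph{weak} otherwise. The many-to-one weight of a weak step is at most
\begin{equation}\label{weak}
\sum_m mp_m(2\eps)^{m-1}\le\omega .
\end{equation}
If $y\ge4$ and $0<x_r<1/(y+1)$, then $0<S_r<1/y$. Some child with $0<x<1/y$ is then reached by a weak step. Induction gives
\begin{equation}\label{xtail}
\PP(0<x_r<1/s)\le\omega^{s-5}.
\end{equation}

\subsection{Contracting norms}

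\begin{lemma}\label{norms}
One can assign to each infinite vertex $v$ a norm $N_v$ of the vector $\Psi_v$, and declare some infinite vertices \emph{regular}, both in a way that depends only on $T_v$ and $E$, so that the following hold. Here $C_1$ is absolute and $\lambda/C_1\le\tau\le\frac12$.
\begin{itemize}
\item[(i)] $x_v|\Psi_v|/C_1\le N_v\le C_1|\Psi_v|$.
\item[(ii)] If $v$ is regular, then $N_v\le(1-\tau)\sum_uN_u$, summed over its infinite children.
\item[(iii)] $\PP(r\text{ is infinite and not regular})\le3c\,\omega^{s/40}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Away from the edge, $s\le40$.} Call $v$ regular if it has at least two children, all infinite. The probability in (iii) is at most $\eps+cq\le\omega$. Put $N_v=|X_v|+|\Delta_2X_v|$, which satisfies (i). For $m\ge2$ and any vector $X$,
\[
|R\Delta_mX|+|\Delta_2R\Delta_mX|\le|\Delta_2X|+\gamma_1|X|\le\frac{1+\gamma_1}2\big(|X|+|\Delta_2X|\big).
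\]
By (\ref{X}), this gives (ii) with $\tau=(1-\gamma_1)/2$. By compactness, $\tau$ is bounded below for $0\le E\le1-40^{-5}$.

\emph{Near the edge, $s>40$.} Let $m'\ge1$ be the number of infinite children of $v$. Call $v$ regular if
\begin{itemize}
\item each infinite child has $x_u\ge1/s$,
\item each finite child has $|T_u|\le s$, and
\item $m_v\le sm'$.
\end{itemize}
In a tree with $j$ vertices, more than half of the vertices have at most one child. Exploring $T$ vertex by vertex gives $\PP(|T|=j)\le2^j\eps^{j/2}$, and so $\PP(s<|T|<\infty)\le\omega^{s/2}$. If the third condition fails, then $m_v>s$ and more than half of the children are finite. This has probability at most $\sup_{m>s}2^mq^{m/2}\le\omega^{s/2}$. Together with (\ref{xtail}), these bounds prove (iii).

Define
\[
J_v=\psi_{\bar v}-\psi_v,\qquad e_v=x_v\psi_{\bar v}-J_v,\qquad N_v=|J_v|+\tfrac12|e_v| .
\]
Thus $J_v$ is the current into $T_v$, and $e_v$ is its deviation from the static current. Property (i) follows from $J_v+e_v=x_v\psi_{\bar v}$.

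Let $v$ be regular. Equation (\ref{eig}) says that $(D-A)\psi=\lambda D\psi$. On the tree $T_u$ of a finite child, this means $\psi=\psi_v+\lambda\Gamma D\psi$. Here $\Gamma$ is the inverse of $D-A$ restricted to $T_u$, and its entries lie in $[0,s]$. The degrees in $T_u$ sum to at most $2s$, so the row sums of $\lambda\Gamma D$ are at most $2\lambda s^2\le\frac12$. Hence $1\le\psi/\psi_v\le2$ on $T_u$. Summing the equation over $T_u$ gives $0\le-J_u/\psi_v\le4\lambda s$.

Let $J$ and $e$ be the sums of $J_u$ and $e_u$ over the infinite children. The equation at $v$ now gives
\[
J=J_v+V\psi_v,\qquad\lambda d_v\le V\le\lambda d_v(1+4s)\le10\lambda s^2m' .
\]
Put $\theta=V/S_v$. Since $m'/s\le S_v\le m'$, we have $\lambda\le\theta\le10s^{-2}$. Moreover, $x_v\ge1/(s+1)\ge\frac72\theta$. From $J+e=S_v\psi_v$ and (\ref{x}) we find
\[
J_v=J-\theta(J+e),\qquad e_v=(1-x_v)\big(e+\theta(J+e)\big).
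\]
Consequently,
\[
N_v\le\big(1-\tfrac\theta2\big)|J|+\tfrac12(1+3\theta-x_v)|e|\le\big(1-\tfrac\lambda2\big)\big(|J|+\tfrac12|e|\big).
\]
This gives (ii) with $\tau=\lambda/2$.
\end{proof}

\subsection{Bypassing one branch}

Put $\kappa=1/(1+4C_1^2)$. Let $n$ be the least multiple of four with $(1-\kappa)^{n/4-1}\le\tau/2$. Then $n\le C_2s$ with $C_2$ absolute.

\begin{lemma}\label{bypass}
Suppose that all infinite vertices of depth less than $n$ are regular. Let $u_*$ be an infinite vertex of depth $n$ whose path from $r$ has at most $n/4$ weak steps. Then
\[
\sum_{|u|=n,\ u\ {\rm infinite},\ u\ne u_*}N_u\ge\big(1+\tfrac\tau2\big)N_r .
\]
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_n$ be the path and write $N_i=N_{v_i}$. Let $h_i$ be the sum of $N$ over the infinite side children of $v_i$, and put $\Sigma_i=h_i+\dots+h_{n-1}$. By Lemma~\ref{norms}(ii), the left-hand side is at least $\Sigma_0$, and $N_i\le(1-\tau)(h_i+N_{i+1})$.

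Define the deficit $\delta_i=\max(0,1-\Sigma_i/N_i)$, so that $\delta_n=1$. For $i<l$, put $B=\Sigma_i-\Sigma_l$. Then $\Sigma_l\ge(1-\delta_l)N_l\ge(1-\delta_l)(N_i-B)$, which rearranges to
\begin{equation}\label{deficit}
\delta_i\le\delta_l\max(0,1-B/N_i).
\end{equation}
In particular, the deficit never grows as we move towards $r$.

If step $i$ is strong, Lemma~\ref{norms}(i) gives $|\psi_{v_i}|\le4C_1h_i$. If step $i+1$ is strong too, the side branches control both components of $\Psi_{v_{i+1}}$. Then
\[
N_i\le h_i+C_1\big(|\psi_{v_i}|+|\psi_{v_{i+1}}|\big)\le(h_i+h_{i+1})/\kappa,
\]
and (\ref{deficit}) gives $\delta_i\le(1-\kappa)\delta_{i+2}$. This happens for at least $n/4-1$ even indices $i\ge2$. Hence $\delta_1\le\tau/2$, and
\[
\Sigma_0\ge\big(1-\tfrac\tau2\big)(h_0+N_1)\ge\frac{1-\tau/2}{1-\tau}\,N_0\ge\big(1+\tfrac\tau2\big)N_0 .\qedhere
\]
\end{proof}

\subsection{Exponential growth}

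Call an infinite vertex $v$ \emph{$j$-good} if the sum of $N_u$ over the tame vertices exactly $jn$ levels below it is at least $(1+\tau/2)^jN_v$. This depends only on $T_v$, which determines $\psi$ on $T_v\cup\{\bar v\}$ up to a nonzero factor. Call $v$ \emph{$j$-bad} if it is infinite and not $j$-good. Let $\pi_j$ be the probability that $r$ is $j$-bad.

By Lemma~\ref{norms}(ii) and Lemma~\ref{bypass}, $r$ can be $(j+1)$-bad only in three ways:
\begin{itemize}
\item some infinite vertex of depth less than $n$ is not regular;
\item some $j$-bad vertex of depth $n$ is reached through more than $n/4$ weak steps;
\item there are two $j$-bad vertices of depth $n$.
\end{itemize}
Weak steps are defined by side children, so they are independent of the tree at the end of the path. The expected number of ordered pairs of distinct vertices of depth $n$ is at most $\sum_{i<n}c^i\langle\xi^2\rangle c^{2(n-i-1)}\le n\Lambda^n$. Using (\ref{weak}) and Lemma~\ref{norms}(iii), we obtain
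\begin{equation}\label{pi}
\pi_{j+1}\le3nc^{n+1}\omega^{s/40}+(2c)^n\omega^{n/4}\,\pi_j+n\Lambda^n\,\pi_j^2 .
\end{equation}

Let $\pi_*=1/(4n\Lambda^n)$. Recall that $n\le C_2s$, $s\ge1$, $\Lambda\ge2c^2$ and $\omega\le\Lambda^{4-b}$. So if $b$ is a sufficiently large absolute constant, then for every $E$
\[
3nc^{n+1}\omega^{s/40}\le\tfrac12\pi_*,\qquad(2c)^n\omega^{n/4}\le\tfrac14 .
\]
Being $0$-good means being tame, and we can choose $L$ so that $\pi_0\le\pi_*$. Then (\ref{pi}) gives $\pi_j\le\pi_*$ for all $j$.

By (\ref{quarter}), with probability at least $\frac12$ the vertex $r$ is $j$-good and has $x_r\ge\frac14$. Lemma~\ref{norms}(i) now yields
\[
\bigg\langle\sum_{|u|=jn,\ u\ {\rm tame}}\frac{|\Psi_u|}{|\Psi_r|}\bigg\rangle\ge\frac{(1+\tau/2)^j}{8C_1^2}.
\]
As $j\to\infty$, this contradicts Proposition~\ref{bound}. The proof of Theorem~\ref{main} is complete.

\section{Return probabilities and eigenvectors}\label{scons}

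The measure $\sigma$ is symmetric, because trees are bipartite. When its support is infinite, (\ref{moments}) gives a continued fraction
\begin{equation}\label{cf}
F(z)=\cfrac{\alpha_1z^2}{1-\cfrac{\alpha_2z^2}{1-\cdots}}\,.
\end{equation}
Here $\alpha_1=F(2)$, and $\alpha_2,\alpha_3,\dots$ are the squared off-diagonal Jacobi parameters of $\sigma$. Equivalently, $F(2n)$ is a sum over the positive excursions of length $2n$, which the Catalan numbers count, with a weight $\alpha_j$ for every step up to height $j$. On the $(m+1)$-regular tree, $\alpha_j=m/(m+1)^2$ for $j\ge2$.

\begin{corollary}\label{corcf}
Under the assumptions of Theorem~\ref{main}, almost surely on the event that $\mathcal T$ is infinite,
\[
\lim_{j\to\infty}\alpha_j=\frac{m_0}{(m_0+1)^2}.
\]
The coefficients of the averaged function $\langle F(z)\rangle$ have the same limit.
\end{corollary}

\begin{proof}
Rakhmanov's theorem \cite{Rak} says that if a measure supported in $[-1,1]$ has an almost everywhere positive absolutely continuous density there, then its off-diagonal Jacobi parameters tend to $\frac12$. After rescaling by $\varrho$, it applies to $\sigma$ and to $\langle\sigma\rangle$. The limit is $\varrho^2/4$.
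\end{proof}

The approximation (\ref{EH}) amounts to $\alpha_j=1/(c+1)$ for all $j\ge2$. For fixed large $c$, the exact coefficients instead tend to $\frac14$, the value for a walk on a line.

For finite graphs, the theorem implies that no part of the band consists of localized eigenvectors only.

\begin{corollary}
Let $G_N$ be finite random graphs converging locally in distribution to a tree $\mathcal T$ as in Theorem~\ref{main}, which is infinite with positive probability. Let $(\varphi_j)$ be any orthonormal eigenbasis of $H$ on $G_N$, with eigenvalues $E_j$, where $H=0$ on isolated vertices. For every nonempty open interval $I\subset[-\varrho,\varrho]$ there is a $\kappa_I>0$ such that, for all $\delta>0$,
\[
\liminf_{N\to\infty}\bigg\langle\frac1{|G_N|}\sum_{E_j\in I}\ \sum_{v:\,|\varphi_j(v)|^2<\delta}|\varphi_j(v)|^2\bigg\rangle\ge\kappa_I .
\]
\end{corollary}

\begin{proof}
Let $\mu_N$ be the spectral measure at a uniformly chosen vertex. Its moments are local quantities, so $\mu_N$ converges in law to the spectral measure $\mu$ at $o$. Realize this convergence almost surely. Let $\mathcal A_N$ be the set of atoms of $\mu_N$ of mass at least $\delta$. The average in the statement is at least $\langle\mu_N(I\setminus\mathcal A_N)\rangle$.

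The set $\mathcal A_N$ has at most $1/\delta$ points, so along subsequences it converges to a finite set. It follows that $\liminf\mu_N(I\setminus\mathcal A_N)\ge\mu_{\rm ac}(I)$. By Fatou's lemma we can take $\kappa_I=\langle\mu_{\rm ac}(I)\rangle>0$.
\end{proof}

\section{Outlook}

On a Galton--Watson tree of finite mean, degree fluctuations cannot create a mobility edge for the random walk unless there are dead ends. Rare dead ends cannot create one either. In particular, for \ER graphs of large mean degree the cut of the first return generating function extends from the band seen in (\ref{EH}) to all of $[-1,1]$, tree by tree.

Two questions remain open here. We have not shown that the spectrum is purely absolutely continuous. With dead ends it is not, since repeated finite branches carry compactly supported eigenfunctions, but purity seems plausible when all degrees are at least three. Nor have we estimated the constant $b$. The adjacency result of \cite{BO} suggests that some restriction on dead ends is needed, and it would be interesting to find the smallest mean degree above which the walk on an \ER graph has no mobility edge.

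\end{document}
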